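# Termination Errors and the Ballot Theorem – A Proof by Two Minima

Claude

*Autonomous unpublished manuscript*

*Abstract—* A learner who stops as soon as the negative rewards have caught up with the positive ones may abandon an episode that would have ended well. Kuang and Leung showed that this happens with probability $2/(k+1)$ when the positive rewards are $k>1$ times as numerous and the order is random. Their result is a form of the classical ballot theorem. We prove it by writing the indicator of completing the episode as a difference of two minima, whose expectations cancel except for the mean of the first reward. The proof uses no reflection, induction, cycle lemma or martingale. It also applies unchanged when negative rewards carry larger integer weights.

*Keywords-Ballot theorem; error probability; linearity of expectation; premature termination; random walk*

## I. INTRODUCTION

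In reinforcement learning, a poor start can lead a learner to give up on a worthwhile episode. The main theorem of Kuang and Leung [1, Theorem 1] gives the probability of this error under a natural stopping rule. With rewards read as votes, it is the ballot theorem of Whitworth and Bertrand [2].

Several short proofs are known. Bertrand used a recurrence, and André [3] used a bijection between two classes of unfavorable orders. The reflection argument adopted in [1] is a later variant of André's proof, and van Leeuwen [4] gives another such bijection. The cycle lemma of Dvoretzky and Motzkin [5] counts the favorable rotations of each order. A martingale proof appears in [6], and Renault [7] compares four elementary proofs.

The work closest to ours studies extremes of partial sums. Takács [8] extends the sequence periodically and counts favorable starting points through the increments of the minimum over the infinite future. Dwass [9] obtains the expected positive part of the smallest partial sum for cyclically exchangeable variables, a result that contains the ballot theorem. Graham [10] gives related identities over all rotations, and Kallenberg [11] treats stationary processes. In queueing theory, it is standard to find an idle probability by taking expectations in Lindley's recursion [12]. The idea that an increment of a minimum detects survival comes from this line of work.

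The simplification offered here is to apply that idea once, to the finite episode itself, by comparing the episode without its first reward to the episode without its last. No periodic extension or count of rotations is then needed. We do not know a published proof of the ballot theorem in this form. However, our descriptions of [8]–[10] are from memory, and we claim no priority for the underlying identity. None of the cited results is used in the proofs below.

## II. THE TERMINATION ERROR FROM TWO MINIMA

### A. The Stopping Rule and Its Error

An episode contains $x\ge1$ negative rewards and $kx$ positive rewards, where $k>1$. Both counts are integers, but $k$ need not be. All orders of the $N=kx+x$ rewards are equally likely. Write $X_t=+1$ or $-1$ for the reward at trial $t$, and let

$$S_0=0,\qquad S_t=X_1+\dots+X_t$$

be the partial sums, so that $S_N>0$. The rule studied in [1] is the following.

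**Rule I**: *Stop at the first trial $t\ge1$ with $S_t\le0$, if there is one.*

The *termination error* $p$ is the probability that the rule stops the episode.

**Theorem 1.** Under Rule I,

$$p=\frac{2}{k+1}. \quad (1)$$

**Proof.** Put

$$A=\min(S_1,\dots,S_N),\qquad B=\min(S_0,\dots,S_{N-1}).$$

If the episode is not stopped, then $A=S_1=1$ and $B=S_0=0$. If it is stopped, the two lists share a term $S_t\le0$, so their unshared terms $S_N>0$ and $S_0=0$ can be dropped, and $A=B$. Hence $E[A-B]=1-p$.

Now $A-X_1$ is the least partial sum of $(X_2,\dots,X_N)$, and $B$ is the least partial sum of $(X_1,\dots,X_{N-1})$, counting the empty sum in both cases. Since the order is uniformly random, these two sequences have the same distribution. Thus $E[A-X_1]=E[B]$, and

$$1-p=E[A-B]=E[X_1]=\frac{kx-x}{kx+x}=1-\frac{2}{k+1}. \qquad\blacksquare$$

**Corollary 1** ([1, Corollary 1]). In terms of the rewards margin $r=kx-x$,

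$$p=\frac{2x}{2x+r}. \quad (2)$$

**Proof.** Substitute $k=1+r/x$ in (1). $\blacksquare$

### B. Heavier Penalties and a Forgiven First Reward

The proof never uses the size of a negative reward. It therefore also gives the following known extension, which is Takács's form of the ballot theorem [8].

**Theorem 2.** Let $X_1,\dots,X_N$ be a uniformly random ordering of $N$ given integers, each at most $1$, with sum $r>0$. Then the termination error under Rule I is

$$p=1-\frac rN. \quad (3)$$

**Proof.** In an episode that is not stopped, $S_1,\dots,S_N$ are positive integers and $S_1\le1$, so again $A=1$ and $B=0$. The rest of the proof of Theorem 1 is unchanged, with $E[X_1]=r/N$. $\blacksquare$

Kuang and Leung also consider a more tolerant rule. We state it in the form that they analyze.

**Rule II**: *If the first reward is negative, discard it and apply Rule I to the remaining trials, counting from zero. Otherwise apply Rule I from the start.*

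**Corollary 2** ([1, Theorem 2]). In the setting of Theorem 1, conditional on a negative first reward, the termination error under Rule II is

$$p'=\frac{2(x-1)}{kx+x-1}. \quad (4)$$

**Proof.** The remaining $kx+x-1$ rewards are in uniformly random order and have sum $kx-x+1$. Apply (3). $\blacksquare$

## III. ILLUSTRATION AND COMPARISON OF PROOFS

Table I illustrates the proof for three positive and two negative rewards, so that $k=3/2$.

TABLE I. ALL ORDERS OF THREE POSITIVE AND TWO NEGATIVE REWARDS

| Order | Stopped | $A$ | $B$ | $A-X_1$ |
|---|---|---|---|---|
| + + + − − | no | 1 | 0 | 0 |
| + + − + − | no | 1 | 0 | 0 |
| + + − − + | yes | 0 | 0 | −1 |
| + − + + − | yes | 0 | 0 | −1 |
| + − + − + | yes | 0 | 0 | −1 |
| + − − + + | yes | −1 | −1 | −2 |
| − + + + − | yes | −1 | −1 | 0 |
| − + + − + | yes | −1 | −1 | 0 |
| − + − + + | yes | −1 | −1 | 0 |
| − − + + + | yes | −2 | −2 | −1 |

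The difference $A-B$ is $1$ in the two completed episodes and $0$ elsewhere. Each of the last two columns contains $0$ five times, $-1$ four times and $-2$ once. The error is $8/10$, in agreement with (1).

Simplicity is partly a matter of judgment, so Table II lists what must be established when each short proof is written in full.

TABLE II. WHAT EACH PROOF REQUIRES

| Proof | Steps to establish |
|---|---|
| Reflection [1] | A negative start forces a later tie. Reflection up to the first tie preserves the reward counts and is invertible. The two classes of failures are therefore equally likely, and one is computed directly. |
| Induction [2], [7] | The formula is supplied in advance. Two boundary cases are checked, a recurrence is derived, and the formula is shown to satisfy it. |
| Cycle lemma [5], [7] | Each order has exactly $r$ favorable starting points, shown by repeated cancellation or by locating last visits to levels. This count is averaged over rotations. |
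| Martingale [6] | $S_t/t$ is a backward martingale. A stopping time is chosen, the stopped value is identified, and optional stopping is applied. |
| Future minimum [8] | The sequence is extended periodically. Increments of the future minimum are identified as indicators, summed over a period, and averaged over rotations. |
| Two minima | $A-B$ is the indicator of completion. $A-X_1$ and $B$ have the same mean. |

The first of our two steps compares lists that differ in one entry. The second holds because any $N-1$ fixed positions of a shuffle have the same distribution. Reflection can also be described in a few sentences, but it requires locating a path-dependent time and verifying a bijection built on that time. The present proof requires neither. Moreover, that reflection relies on equal step sizes, so it does not give Theorem 2.

## IV. CONCLUSIONS

The termination error $2/(k+1)$ follows, for every admissible $k$ and $x$, from one comparison of minima and linearity of expectation. The proof also explains why the answer does not depend on the length of the episode: the probability of completion equals the mean of a single reward. The same equality covers heavier integer penalties and gives the conditional error when an initial negative reward is forgiven.
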